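# The Coordinate-wise Power Method Can Miss the Dominant Eigenvector from a Random Start

Claude

*Autonomous unpublished manuscript*

## Abstract

The coordinate-wise power method (CPM) of Lei, Zhong and Dhillon updates only the $k$ coordinates that a power iteration would change most. Its convergence theorem assumes that the skipped coordinates carry a very small part of the change. We show that random initialization cannot replace this assumption, even for positive semidefinite matrices and in exact arithmetic.

For $k=1$, we construct matrices with arbitrarily large ratio $\lambda_1/\lambda_2$ on which CPM, from a uniformly random start, converges to a non-dominant eigenvector with probability arbitrarily close to one. For the recommended choice $k=n/20$, with ties broken by index, the same happens with probability at least $0.79$ for large $n$, on matrices whose eigengap is small but independent of $n$. For every $3\le k\le n-3$, we also show that the dependence of the assumption on the initial angle is optimal up to a constant.

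## 1 Introduction

The power method is trusted largely because it needs no good initial guess. On a positive semidefinite (PSD) matrix with eigenvalues $\lambda_1>\lambda_2\ge\cdots$, it converges to the dominant eigenvector $v_1$ from almost every start, and its behavior from a random start is well understood [2].

Lei, Zhong and Dhillon [1] reduce the cost of an iteration by updating $k$ greedily selected coordinates, and they report large speedups with $k=n/20$. Their analysis treats the skipped updates as noise, as in the noisy power method [3]. Let $\phi(k)$ be the supremum, over the run, of the relative size of the skipped part, and let $\theta^{(0)}$ be the initial angle to $v_1$. Their Theorem 4.2 gives linear convergence to $v_1$ when

$$\phi(k)<\frac{\lambda_1-\lambda_2}{2\lambda_1(1+\tan\theta^{(0)})}.\tag{1}$$

A random start has $\tan\theta^{(0)}$ of order $\sqrt n$, so (1) is very restrictive. One would like to drop it and prove almost sure convergence for every $k$. We show that no such theorem exists:

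- For $k=1$, the probability of reaching a wrong eigenvector can be arbitrarily close to one, however large $\lambda_1/\lambda_2$ is (Theorem 4.1).
- For $k=n/N$ with fixed $N\ge5$, large $n$, and ties broken by index, this probability can be made at least $1-4/N-\varepsilon$ (Theorem 4.2).
- For every $3\le k\le n-3$, CPM can fail on open sets of starts that have arbitrarily large $\tan\theta^{(0)}$ and violate (1) only by an absolute constant factor (Theorem 4.3).

In all these examples the residual tends to zero, so a residual-based stopping test accepts a wrong answer.

**Related work.** Wang et al. [4] obtain global convergence for a different algorithm, which runs coordinate descent inside a shift-and-invert iteration. The closest work is that of Li, Lu and Wang [5], who study coordinate descent on $\|A-xx^T\|_F^2$. They prove almost sure convergence for a cyclic rule with small steps and local convergence for greedy rules. They also show that exact line search over all coordinates escapes any saddle whose eigenvalue is below $\max_iA_{ii}$. The example in Theorem 4.1 shows that CPM can converge to such a saddle.

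Under suitable assumptions, cyclic [6] and randomized [7, 8] coordinate descent almost surely avoid strict saddles. In those results, the choice of coordinates does not depend on the iterate. An open set attracted to a strict saddle appears in [9], for a sparse optimization problem in which strict complementarity fails. Our objective is the ordinary Rayleigh quotient, and the attraction is caused by the selection rule.

## 2 Coordinate-wise Power Method

Throughout, $A$ is PSD with $\lambda_1>\lambda_2$, and arithmetic is exact. Define

$$\rho=\frac{x^TAx}{\|x\|^2},\qquad r=Ax-\rho x.$$

We use CPM in the form analyzed in Appendix A.1 of [1]. It selects a set $\Omega$ of $k$ coordinates with the largest $|r_i|$ and replaces $x_i$ by $(Ax)_i/\rho$ for $i\in\Omega$. Equivalently,

$$x^+=x+r_\Omega/\rho,$$

where $r_\Omega$ agrees with $r$ on $\Omega$ and vanishes elsewhere. This map commutes with scaling, so we omit the normalization of $x^+$. The quantity $\phi(k)$ is the supremum of $\|r-r_\Omega\|/\|r\|$ along the run.

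We say that CPM **fails** if its normalized iterates converge to an eigenvector orthogonal to $v_1$.

**Lemma 2.1.** *Suppose $\rho>0$ initially. For every $k$, each step satisfies*

$$\rho^+-\rho\ \ge\ \frac{\|r_\Omega\|^2}{\rho\,\|x^+\|^2},\tag{2}$$

*and the normalized iterates converge to an eigenvector. Hence CPM fails if and only if $\rho\le\lambda_2$ at every iteration.*

Thus (1) is unnecessary once $\rho>\lambda_2$. Our task is to keep $\rho\le\lambda_2$ forever.

## 3 A Trap in Four Coordinates

### 3.1 Motivation

Let $\mathbf 1$ denote the all-ones vector. For small $\eta>0$, put

$$L=\begin{pmatrix}6&-10&0&4\\-10&24&-14&0\\0&-14&24&-10\\4&0&-10&6\end{pmatrix},\qquad G=\eta L+\eta^2\mathbf 1\mathbf 1^T.$$

The eigenvalues of $G$ are $4\eta^2$ (with eigenvector $\mathbf 1$), $20\eta$, and $(20\pm2\sqrt{106})\eta$. Exactly one is negative. Call it $-\gamma$, so that $\gamma>\eta/2$. Its unit eigenvector has the form $w=(w_1,w_2,-w_2,-w_1)$ with $w_1\ne0$.

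Suppose $I-G$ is a block of $A$ and $\rho\approx1$. Updating coordinate $i$ changes the residual $q$ of this block to approximately $q-q_iGe_i$. For $q=\mathbf 1+\eta d$, this subtracts approximately the $i$th column of $L$ from $d$. We take $d=(0,-9,-9,0)$.

| Coordinates updated | Resulting offset |
|---|---|
| none | $(\mathbf 0,-9,-9,\mathbf 0)$ |
| 1 | $(-6,\mathbf 1,-9,-4)$ |
| 1, 2 | $(4,-23,\mathbf 5,-4)$ |
| 1, 2, 3 | $(4,-9,-19,\mathbf 6)$ |
| 1, 2, 3, 4 | $(\mathbf 0,-9,-9,\mathbf 0)$ |

*Table 1: One greedy round, with the largest entries in bold. A round that starts at coordinate 4 is the mirror image.*

The sign of $q_1-q_4$ decides the direction of the round. The two directions have opposite second-order effects, and $L$ is chosen so that the selected direction corrects the deviation. This feedback holds down the component along $w$, which the power method would amplify. Stabilization by switching on a sign is the idea of sliding-mode control [10], from which we also borrow the change of variable used in the proof.

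### 3.2 The invariant cone

Let $B$ be the set of vectors $X=\alpha(1,-1,-1,1)+(s,t,-t,-s)$ with

$$|\alpha|\le0.01,\qquad |s|\le0.01,\qquad |23s+7t|\le0.3.$$

Define the convex cone

$$K=\{m(\mathbf 1+\eta(d+X)):\ m>0,\ X\in B\},$$

and call $m$ the *scale* of a point of $K$. Define $K'$ in the same way with $(1-\eta/3)B$ in place of $B$. By compactness, every sufficiently small relative perturbation of a point of $K'$ lies in $\operatorname{int}K$, uniformly over $K'$. We will use the point

$$u=\mathbf 1+\eta\big(d+\tfrac1{200}(1,0,0,-1)\big)\in\operatorname{int}K.$$

A step $q\mapsto q-fGe_i$ is **admissible** if $|q_i|\ge(1-\eta^2)\|q\|_\infty$ and $|f-q_i|\le\eta^2\|q\|_\infty$. A **round** is a sequence of four admissible steps starting in $K$.

**Lemma 3.1.** *The following holds for all sufficiently small $\eta$. Let $q^0\in K$ have scale $m$, and let $q^j$, for $j\le4$, result from $j$ admissible steps.*

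*(a) The indices are taken in the order $1,2,3,4$ or $4,3,2,1$. After the first step, the admissible index is unique.*

*(b) $\|q^j\|_\infty=m(1+O(\eta))$. For $j=1,2,3$, moreover, $\|q^j\|_\infty\ge(1+\eta/2)\|q^0\|_\infty$.*

*(c) $q^4$ lies in $K'$ and has scale $m(1-4\eta^2+O(\eta^3))$.*

*(d) $(q^j)^TG^{-1}q^j\ge\|q^j\|_\infty^2$ and $|w^Tq^j|\le26\eta\|q^j\|_\infty$.*

## 4 Non-convergence Analysis

### 4.1 Random initialization

The cone $K$ is thin, so a random vector is unlikely to lie in it. We arrange for the first step of CPM to enter it. On a matrix of bounded rank, a random start has $\rho$ of order $1/n$. The first step therefore amplifies the selected coordinates enormously, and the iterate becomes nearly deterministic. We couple most candidates for that first selection to the trap along $u$.

**Theorem 4.1.** *For every $R>1$ and $\varepsilon>0$, and all sufficiently large $n$, there is a PSD matrix $A\in\mathbb R^{n\times n}$ with $\lambda_1\ge R\lambda_2>0$ on which CPM with $k=1$, started uniformly on the sphere, fails with probability at least $1-\varepsilon$. Ties may be broken arbitrarily.*

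The large ratio comes from one extra coordinate, which has a large diagonal entry but is never selected.

**Theorem 4.2.** *For every integer $N\ge5$ and every $\varepsilon>0$, there is $\gamma>0$ with the following property. For all sufficiently large $k$ and $n=Nk$, there is a PSD matrix $A\in\mathbb R^{n\times n}$ with $\lambda_1\ge(1+\gamma)\lambda_2>0$ on which CPM with parameter $k$, started uniformly on the sphere, fails with probability at least $1-4/N-\varepsilon$. Here ties are broken in favor of smaller indices.*

**Corollary 4.2.1.** *With $k=n/20$ and this tie-breaking rule, the failure probability can be at least $0.79$ for all large $n$ divisible by $20$, with an eigengap independent of $n$.*

### 4.2 Sharpness of the convergence condition

**Theorem 4.3.** *There is an absolute constant $C$ such that, whenever $3\le k\le n-3$, some positive definite $A\in\mathbb R^{n\times n}$ has the following property. For every $T$, there is a nonempty open set of starts from which CPM fails, although $T<\tan\theta^{(0)}<\infty$ and*

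$$\phi(k)\le C\,\frac{\lambda_1-\lambda_2}{\lambda_1(1+\tan\theta^{(0)})}.$$

Consequently, the factor $1+\tan\theta^{(0)}$ in (1) cannot be replaced by any function that is $o(\tan\theta^{(0)})$, even after a null set of starts is excluded. The eigengap in this example is an absolute constant, so the theorem does not address the dependence of (1) on the gap.

## 5 Conclusion

Greedy selection can make a non-dominant eigenvector attract most random starts. A global guarantee for CPM on PSD matrices therefore needs an additional hypothesis, such as (1) or $\rho>\lambda_2$.

Our high-probability bounds cover $k=1$ and $k=n/N$ with $N$ fixed. For the other values $3\le k\le n-3$, we prove only a positive probability of failure. We make no claim about the symmetric greedy coordinate descent method of [1], or about nonnegative matrices.

## A Appendix

### A.1 Proof of Lemma 2.1

Expanding $x^+=x+r_\Omega/\rho$ gives

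$$(x^+)^T(A-\rho I)x^+=\frac{\|r_\Omega\|^2}{\rho}+\frac{r_\Omega^TAr_\Omega}{\rho^2},$$

which proves (2). The rest is a standard Łojasiewicz argument (compare [11]).

Normalize $\|x\|=1$, and let $\rho_0$ be the initial Rayleigh quotient. Since $\|x^+\|\le1+\lambda_1/\rho_0$ and $\|r_\Omega\|^2\ge\frac kn\|r\|^2$, we have $\rho^+-\rho\ge c\|r\|^2$ for a fixed $c>0$. Hence $r\to0$, and $\rho$ increases to an eigenvalue $\lambda$.

Write $x=\sum_i a_iv_i$ in an orthonormal eigenbasis. Eventually $\rho$ is bounded away from every $\lambda_i\ne\lambda$, so

$$\lambda-\rho\le\lambda_1\sum_{\lambda_i\ne\lambda}a_i^2\le C\|r\|^2.$$

Thus $\lambda-\rho$ decays geometrically, and so does $\|r\|^2\le(\lambda-\rho)/c$. A normalized step has length at most $2\|r\|/\rho_0$. The normalized iterates therefore converge to an eigenvector for $\lambda$. ∎

### A.2 Proof of Lemma 3.1

All implied constants in this proof are absolute. Write $q^0=m(\mathbf 1+\eta(d+X))$. The definition of $B$ gives $|t|<0.08$ and $\|X\|_\infty\le0.09$.

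The first index must be 1 or 4. Set $\sigma=1$ in the first case and $\sigma=-1$ in the second. Since $q^0_1-q^0_4=2m\eta s$, admissibility gives $\sigma s\ge-\eta$.

As long as $q=m(\mathbf 1+O(\eta))$, an admissible step subtracts $m\eta Le_i+O(m\eta^2)$. In each intermediate row of Table 1, the largest entry leads by at least 1, whereas $X$ changes differences by at most $0.18$. Induction therefore gives (a), together with

$$q^j=m\big(\mathbf 1+\eta(d^j+X)+O(\eta^2)\big).$$

Here $d^j$ is the offset after $j$ updates in Table 1, mirrored if $\sigma=-1$. The successive maxima $0,1,5,6$ give (b).

Since $\|d^j\|\le\sqrt{586}$, we have $\|q^j-m\mathbf 1\|\le25m\eta$. As $w\perp\mathbf 1$, this proves the second part of (d). The norm of $G^{-1}$ on $\mathbf 1^\perp$ is at most $2/\eta$, so

$$(q^j)^TG^{-1}q^j\ge m^2\eta^{-2}(1-O(\eta))-O(m^2\eta).$$

This proves the first part.

For (c), let $F_i$ be the value of $f$ used at coordinate $i$, and put $h=(3,2,-2,-3)$. Since $(0,1,5,6)=3\cdot\mathbf 1-h$,

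$$F=m\big(\mathbf 1+\eta(X+3\cdot\mathbf 1-\sigma h)+O(\eta^2)\big),\qquad q^4=q^0-GF.$$

Write $q^4=m'(\mathbf 1+\eta(d+X'))$ with $X'\perp\mathbf 1$. Summing coordinates gives $m'=m(1-4\eta^2+O(\eta^3))$. Using $L\mathbf 1=0$, we then obtain

$$X'=X-\eta LX+\eta\sigma Lh+O(\eta^2),\qquad Lh=(-14,46,-46,14).$$

Up to $O(\eta^2)$, this reads

$$\begin{aligned}
\alpha'&=(1-20\eta)\alpha,\\
s'&=s-\eta(2s-10t+14\sigma),\\
t'&=t-\eta(-10s+38t-46\sigma).
\end{aligned}$$

We check the three constraints. First, $|\alpha'|\le0.01-0.2\eta+O(\eta^2)$. Second, $|2s-10t|\le0.82$ and $\sigma s\in[-\eta,0.01]$, so $\sigma s'\in[-16\eta,\ 0.01-13\eta]$. Third, $\sigma$ cancels in the update of $\zeta=23s+7t$:

$$\zeta'=\Big(1-\frac{36}7\eta\Big)\zeta+\frac{996}7\eta s+O(\eta^2).$$

Hence $|\zeta'|\le0.3-0.12\eta+O(\eta^2)$. For small $\eta$, these bounds give $X'\in(1-\eta/3)B$. ∎

### A.3 Proof of Theorem 4.1

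We choose parameters in the order $\eta,J,\tau,n$.

**The matrix.** Put $\beta=\sqrt{R/\gamma}$. Choose $\eta<1/100$ so small that Lemma 3.1 holds and $26\beta\eta\le1/4$. This is possible because $\beta\eta\le\sqrt{2R\eta}$.

Write $x=(\xi,z)$ and $\xi=(g,b,p)\in\mathbb R^4\times\mathbb R\times\mathbb R^J$. For $\tau>0$ with $\tau\sqrt J\|G^{-1}u\|\le1$, define

$$W\xi=g+\beta bw-\tau(\mathbf 1^Tp)G^{-1}u,\qquad M=I-W^TGW,\qquad A=M\oplus0.$$

Since $Gw=-\gamma w$ and $\|G\|\le41\eta$,

$$(W\xi)^TG(W\xi)\le41\eta\|W\xi-\beta bw\|^2\le82\eta\|\xi\|^2.$$

So $M$ is positive definite. The matrix $W^TGW$ has at most one negative eigenvalue and has a nontrivial kernel. The diagonal entry of $M$ at $b$ is $1+R$. Hence $\lambda_1\ge1+R$ and $\lambda_2=1$.

Put $q=-GW\xi$. Then

$$(1-\rho)\|x\|^2=q^TG^{-1}q+\|z\|^2,\tag{3}$$

and the residual has components

$$\begin{aligned}
r_g&=q+(1-\rho)g,& r_b&=\beta w^Tq+(1-\rho)b,\\
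r_{p_j}&=-\tau u^TG^{-1}q+(1-\rho)p_j,& r_z&=-\rho z.
\end{aligned}\tag{4}$$

**The first step.** Take $x$ to be standard Gaussian. The matrix $W$ has rank four and $\|W\|^2\le2+\beta^2$. Thus $M\xi-\xi$, $g$ and $b$ are bounded in probability, uniformly in $J$ and $\tau$. Meanwhile, $\max_j|p_j|\to\infty$ in probability as $J\to\infty$. Fix $J$ so that, with probability at least $1-\varepsilon/2$, the largest entry of $|M\xi|$ in the $p$-block strictly exceeds the five entries outside that block.

As $n\to\infty$, the quotient $\rho=\xi^TM\xi/\|x\|^2$ is of order $1/n$ in probability. Hence $r-(M\xi,0)\to0$ in the sup norm. On the event above, with probability tending to one, CPM selects a coordinate of $p$, say $p_1$, and its new value is of order $n$.

Replacing $x$ by $-x$ if necessary, assume this value is positive. The other coordinates of $\xi$ are bounded in probability, $\|z\|$ is of order $\sqrt n$, and $q=\tau p_1u+O(1)$. So for large $n$, with probability at least $1-\varepsilon$, the new iterate satisfies

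$$q\in K,\qquad p_1>0,\qquad |b|+\sum_{j>1}|p_j|\le\tau p_1,\qquad 1-\rho\le(1+u^TG^{-1}u)\tau^2.\tag{5}$$

**Invariance.** From here on, implied constants depend only on $\eta$ and $R$, and $\tau$ is sufficiently small. Consider a state satisfying (5), except that $q$ may also be an intermediate vector of a round.

By (3) and Lemma 3.1(d), we have $\rho\le1$ and $\|q\|+\|z\|=O(\tau\|x\|)$. The identity

$$g=-G^{-1}q-\beta bw+\tau(\mathbf 1^Tp)G^{-1}u$$

gives $\|g\|=O(\tau\|x\|)$. Thus $\|x\|\le2p_1$.

Put $\nu=\|q\|_\infty$ and $H=(1-\rho)p_1\ge0$. Then (4) and Lemma 3.1(d) give

$$\begin{aligned}
r_g&=q+O(\tau H),& |r_b|&\le\nu/4+O(\tau H),\\
r_{p_1}&=H+O(\tau\nu),& r_{p_j}&=O(\tau(H+\nu))\quad(j>1).
\end{aligned}$$

The largest residual is at least $(1-O(\tau))\max(\nu,H)$. So neither $b$ nor any $p_j$ with $j>1$ is selected. At a state satisfying (5), three cases remain.

1. *A coordinate of $z$ is selected.* It becomes zero, and $q$ is unchanged.

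2. *The coordinate $p_1$ is selected.* Its residual is at least $-O(\tau\nu)$ and has the largest magnitude, so it is positive. Thus $p_1$ increases, and $q$ gains a positive multiple of $u$. Since $K$ is a convex cone, $q$ stays in $K$.

3. *A coordinate of $g$ is selected.* Then $H$ and $\|z\|_\infty$ are at most $(1+O(\tau))\nu$, and the step is admissible. Neither quantity increases while $g$ is being updated, because $\rho$ is nondecreasing. By Lemma 3.1(b), the next three selections also lie in $g$, and these steps are admissible too. The round ends in $K$ by Lemma 3.1(c).

In every case (5) is restored, its last inequality by (2). Hence $\rho\le1=\lambda_2$ forever, and CPM fails by Lemma 2.1. ∎

### A.4 Proof of Theorem 4.2

We build an $N\times N$ matrix $M$ for CPM with $k=1$, and then replace each coordinate by a class of $k$ coordinates.

Let $J=N-4$ and $0<\mu\le1/4$, and let $\psi\in\mathbb R^J$ be a positive unit vector. Put $Q=(1-\mu)I+\mu\psi\psi^T$ and $\chi=u^TG^{-1}u>0$. In coordinates $x=(p,g)\in\mathbb R^J\times\mathbb R^4$, define

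$$M=\begin{pmatrix}(1-\chi\tau^2)Q&\tau\psi u^T\\ \tau u\psi^T&I-G\end{pmatrix}.$$

Take $\eta$ and $\mu$ small, and then $\tau$ small, so that $M$ is close to $I$. Then $M$ is positive definite. Moreover, for a standard Gaussian $\xi\in\mathbb R^N$, the largest entry of $|M\xi|$ lies in the $p$-block with probability at least $J/N-\varepsilon/2$.

Set

$$p_\perp=p-(\psi^Tp)\psi,\qquad q=-Gg+\tau(\psi^Tp)u,\qquad 1-\mu'=(1-\chi\tau^2)(1-\mu).$$

Direct expansion gives

$$\begin{gathered}
(1-\rho)\|x\|^2=\mu'\|p_\perp\|^2+q^TG^{-1}q,\\
r_p=-\mu'p_\perp-\tau(u^TG^{-1}q)\psi+(1-\rho)p,\qquad r_g=q+(1-\rho)g.
\end{gathered}\tag{6}$$

The first identity shows that $I-M$ has exactly one negative and one zero eigenvalue. So $\lambda_2=1$. The block $I-G$ gives $\lambda_1\ge1+\gamma$.

The next two lemmas concern CPM on $M$ with $k=1$ and arbitrary tie-breaking. Call a state **captured** if $q\in K$, $1-\rho<\delta_0$, and the selected coordinate lies in $g$.

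**Lemma A.1.** *There is $\delta_0>0$ such that the following holds for all small $\tau$. From a captured state, CPM performs a round whose last three selections involve no ties. After finitely many further steps, it reaches a captured state with $q\in\operatorname{int}K$. In particular, CPM fails.*

*Proof.* Implied constants do not depend on $\tau$ or $\delta_0$. Take $\tau\le\delta_0$, and put $\Delta=\|p_\perp\|+\|q\|_\infty$.

Suppose that $q^TG^{-1}q\ge\|q\|_\infty^2$, that $1-\rho<\delta_0$, and that $\frac12\le\|x\|\le2$. By (6), $1-\rho$ is then comparable to $\Delta^2$. Hence $\Delta=O(\sqrt{\delta_0})$ and

$$r=(-\mu'p_\perp,\ q)+O(\sqrt{\delta_0}\,\Delta).\tag{7}$$

Scale the captured state to unit norm, and let $\nu=\|q\|_\infty$. Since $g$ is selected, (7) implies

$$\Delta=O(\nu),\qquad 1-\rho\le C_1\nu^2,\qquad \mu'\|p_\perp\|_\infty\le(1+O(\sqrt{\delta_0}))\nu.$$

The vector $p$ does not change while $g$ is updated. By (7) and Lemma 3.1, for small $\delta_0$, CPM therefore makes four consecutive admissible steps, with no ties in the last three. Afterwards $q\in K'$, $\|q\|_\infty\ge0.9\nu$, and $x$ has moved by $O(\nu)$.

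We claim that the subsequent consecutive steps in $p$ have total length at most $8C_1\nu$. Suppose this holds so far. Then $q$ has moved by $O(\tau\nu)$, so $q\in\operatorname{int}K$ and $\|q\|_\infty\ge0.8\nu$. Also $\Delta=O(\nu)$, since $\rho$ is nondecreasing.

By (7), a further step in $p$ has $\nu/2\le|r_i|=O(\nu)$. After that step we still have $q\in\operatorname{int}K$ and $\frac12\le\|x\|\le2$, and hence $\rho\le1$. By (2), each of these steps raised $\rho$ by at least $\nu/8$ times its length. The total rise is at most $C_1\nu^2$, which proves the claim by induction.

Each such step has length at least $\nu/2$, so there are finitely many. The state at the next selection in $g$ is captured, with $q\in\operatorname{int}K$. Repeating the argument shows that $\rho\le1$ forever. ∎

**Lemma A.2.** *One can choose $\psi$, and then an arbitrarily small $\tau$, so that every run from $(e_j,0)$, $1\le j\le J$, has the following properties. Call a coordinate visited if it is $j$ or has been updated.*

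*(i) Ties for the largest residual involve only visited coordinates.*

*(ii) At some time all coordinates have been visited and the state is captured, with $q\in\operatorname{int}K$.*

*Proof.* While $g=0$, the vector $p$ follows CPM on $Q$ and stays nonnegative. Put $\omega=(\psi^Tp)^2/\|p\|^2$. The Rayleigh quotient for $Q$ is $1-\mu+\mu\omega$, and the residual for $Q$ satisfies

$$r_Q=\mu\big((\psi^Tp)\psi-\omega p\big),\qquad \|r_Q\|=\mu\sqrt{\omega(1-\omega)}\,\|p\|.$$

The residual for $M$ is $\big((1-\chi\tau^2)r_Q,\ \tau(\psi^Tp)u\big)$.

First take $\psi=\mathbf 1/\sqrt J$, and put $S=\mathbf 1^Tp$. Then

$$(r_Q)_i=\frac{\mu S}{J}\Big(1-\frac{Sp_i}{\|p\|^2}\Big).$$

Updating a new coordinate gives it a positive value of at most $S/(3J)$. During the first $J-1$ steps we therefore have $S\le e^{1/3}<2$ and $0<p_i\le1\le\|p\|^2$ for every visited $i$. So every unvisited coordinate strictly beats every visited one.

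These finitely many strict inequalities persist when $\psi$ is perturbed slightly to have distinct entries. Fix such a $\psi$. For small $\tau$, the first $J-1$ steps then visit the rest of $p$ without ties.

The set of vectors reachable from $e_1,\dots,e_J$ by CPM on $Q$ is countable and independent of $\tau$. For each of them, the equation

$$(1-\chi\tau^2)\|r_Q\|_\infty=\tau(\psi^Tp)\|u\|_\infty$$

has at most two solutions $\tau$. Choose $\tau$ outside this countable set of solutions. While $g=0$, there is then no tie between the blocks. There is none within $g$ either, since $u$ has a unique largest entry.

By monotonicity, $\omega\ge\psi_j^2$ in this phase. The residual in $g$ is thus bounded below relative to $\|x\|$, and (2) shows that $g$ is selected after finitely many steps. At that time $\|r_Q\|=O(\tau\|p\|)$, so $1-\omega$ and $1-\rho$ are $O(\tau^2)$. Since $q=\tau(\psi^Tp)u\in K$, the state is captured. Lemma A.1 now gives (i) and (ii). ∎

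**Passing to dimension $n$.** Let $A=M\otimes\frac1k\mathbf 1\mathbf 1^T$, with the coordinates divided into $N$ consecutive classes of size $k$. The nonzero eigenvalues of $A$ are those of $M$. Updating a whole class makes the iterate constant on that class. On vectors that are constant on every class, the tie-breaking rule makes CPM on $A$ coincide with CPM on $M$ with $k=1$.

We claim that there is $\kappa>0$, independent of $k$, such that CPM fails from every vector that equals 1 on a class $j\le J$ and has magnitude at most $\kappa$ elsewhere. If not, take a sequence of counterexamples with a common $j$ and with $\kappa\to0$.

We pass to subsequences one step at a time, maintaining two properties. The iterates differ from $\bar x\otimes\mathbf 1$ by $o(1)$ in the sup norm, where $\bar x$ follows a run on $M$ from $(e_j,0)$. They are also constant on all visited classes.

Given these properties, the residuals converge uniformly, so the selected coordinates lie in classes where the limiting residual has maximal magnitude. If there is one such class, it is selected whole. If there are several, they are all visited by Lemma A.2(i). The residual is then constant on each, and again a whole class is selected. Passing to a subsequence on which this class is fixed continues the induction.

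At the time given by Lemma A.2(ii), the iterates are constant on every class. Far enough along the subsequence, their class values form a captured state. They fail by Lemma A.1, which is a contradiction. This proves the claim.

Finally, let $x\in\mathbb R^n$ be standard Gaussian, and let $\xi_i$ be its sum over class $i$ divided by $\sqrt k$. Then $\xi$ is standard Gaussian, and $\rho=\xi^TM\xi/\|x\|^2$ is of order $1/n$ in probability. For a coordinate $a$ in class $i$,

$$r_a=(M\xi)_i/\sqrt k-\rho x_a.$$

The second term is uniformly $O(\sqrt{\log n}/n)$ in probability. With probability $1-o(1)$, the first step therefore selects exactly the class that maximizes $|(M\xi)_i|$. That class takes a common value of order $\sqrt n$, while the other coordinates remain $O(\sqrt{\log n})$.

With probability at least $J/N-\varepsilon/2-o(1)$, a nonzero multiple of the new iterate satisfies the hypothesis of the claim. ∎

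### A.5 Proof of Theorem 4.3

Fix a small absolute $\eta$. Put $\delta=3\eta^2/4$ and $\psi=\mathbf 1/\sqrt{k-1}\in\mathbb R^{k-1}$. In coordinates $x=(g,y,z)$, let

$$A=(I_4-G)\oplus(I_{k-1}-\delta\psi\psi^T)\oplus I_{n-k-3}.$$

This matrix is positive definite, with $\lambda_1=1+\gamma$, $\lambda_2=1$ and $v_1=(w,0,0)$.

Write $q=-Gg$, $\nu=\|q\|_\infty$ and $y=y_\perp+a\|y_\perp\|\psi$, where $y_\perp\perp\psi$. Let $a_*$ be a small absolute constant, and put $c_0=|w^Tu|/(2\|u\|_\infty)>0$. Consider the starts satisfying

$$\begin{gathered}
1<\|y_\perp\|<2,\qquad \|y_\perp\|_\infty<\frac{2\|y_\perp\|}{\sqrt{k-1}},\qquad \frac{a_*}2<a<a_*,\\
q\in\operatorname{int}K,\qquad |w^Tq|>c_0\nu,\qquad \|z\|<\nu<\nu_*,
\end{gathered}$$

where $\nu_*$ is small in terms of $n$ and $T$. This set is open. It is nonempty, since we can take $q$ proportional to $u$ and give $y_\perp$ equal-magnitude entries of alternating sign on $2\lfloor(k-1)/2\rfloor$ coordinates.

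We show by induction that $\rho\le1$, and that each iteration updates all of $y$ and makes one admissible step in $g$. Suppose this holds for $l$ iterations, and let $a_l,\nu_l$ be the current values of $a,\nu$. Then $z$ is unchanged, $y_\perp$ has been multiplied by a scalar of at least 1, and $a_l=a(1-\delta)^l$.

The contraction factor in Lemma 3.1(c) lies between $(1-\delta)^8$ and $(1-\delta)^4$. Together with Lemma 3.1(b), this gives

$$\tfrac12\nu(1-\delta)^{2l}\le\nu_l\le2\nu(1-\delta)^l.$$

By Lemma 3.1(d), for small $\nu_*$,

$$0\le1-\rho=\frac{\delta a_l^2\|y_\perp\|^2+q^TG^{-1}q}{\|x\|^2}\le2\delta a_l^2.$$

Every entry of $r_y=-\delta a_l\|y_\perp\|\psi+(1-\rho)y$ therefore has magnitude at least

$$\frac{\delta a_l(1-6a_l)}{\sqrt{k-1}}\ge\frac{\delta a_l}{2\sqrt{k-1}}.$$

The other blocks satisfy

$$\|r_z\|\le4\delta a_*^2\nu_l,\qquad \|r_g-q\|\le4\delta a_*^2\|G^{-1}\|\nu_l.$$

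Choose $a_*$ small, and then $\nu_*$ small. The $k$ largest residuals are then those of $y$ and one of $g$, and the step in $g$ is admissible. This completes the induction, so CPM fails by Lemma 2.1.

The same estimates give

$$\phi(k)\le\sup_l\frac{\|r_g\|+\|r_z\|}{\|r_y\|}\le\sup_l\frac{3\nu_l}{\delta a_l/2}\le\frac{24\nu}{\delta a_*}.$$

Initially, $\cos\theta^{(0)}=|w^Tq|/(\gamma\|x\|)$, which lies between two positive absolute multiples of $\nu$. Thus $T<\tan\theta^{(0)}<\infty$ for small $\nu_*$, and $\phi(k)(1+\tan\theta^{(0)})$ is bounded by an absolute constant. Since $(\lambda_1-\lambda_2)/\lambda_1=\gamma/(1+\gamma)$ is also an absolute constant, the theorem follows. ∎
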